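\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\N{\mathbf{N}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\pen{\mathrm{pen}}
\def\mh{\hat{m}}
\def\st{\tilde{s}}
\def\Nh{\widehat{N}}

\begin{document}

\title{\bf Segmentation of count data with unknown dispersion: a universal oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the distributions of independent counts by a piecewise constant negative binomial sequence whose means and dispersions are both unknown. A penalized estimator built on a bounded transform of the likelihood ratio is shown to satisfy a Hellinger oracle inequality with absolute constants. Compared with the theorem of Cleynen and Lebarbier, it needs no known dispersion, no bound on the parameters, no minimal segment length and no correctly specified model. The bias is measured in Hellinger distance, and no logarithmic factor is lost. Over all partitions, a version of the estimator can be computed in polynomial time, and the usual remainder $D\log(en/D)$ for $D$ segments is reduced to $D\log(e+N/D)$, where $N$ is the expected number of nonzero counts. This order is minimax.
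\end{abstract}

\section*{Introduction}

Let $Y_1,\dots,Y_n$ be independent variables with values in $\N=\{0,1,\dots\}$, and let $s_t$ be the distribution of $Y_t$. A standard segmentation model for such data is
$$
s_t=q_{\mu_t,\phi_t},\qquad 1\le t\le n,
$$
where $q_{\mu,\phi}$ is the negative binomial distribution with mean $\mu$ and variance $\mu+\mu^2/\phi$, and where the parameters are constant on each segment of an unknown partition $m$. The value $\phi=\infty$ gives the Poisson model. Read counts along a genome are the usual example. In that application the dispersion is unknown, the signal may vanish on long stretches, and isolated positions may carry very large counts.

Cleynen and Lebarbier \cite{CL14} select $m$ in a collection $\M_n$ by penalized maximum likelihood. Given weights $L_m$ with $\sum_m e^{-L_m|m|}=\Sigma$ and a penalty of order $|m|(1+L_m)$, their main theorem bounds the Hellinger risk by
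\begin{equation}\label{old}
C_\beta\inf_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\}+C(\phi,\Gamma,\rho_{min},\rho_{max},\beta,\Sigma).
\end{equation}
Here $K(s,\bar s_m)$ is the Kullback--Leibler bias and $\beta$ is the constant in the penalty. The theorem assumes that the data are exactly Poisson or negative binomial, that $\phi$ is constant and known, that the other parameter stays in $[\rho_{min},\rho_{max}]$, and that the partitions are built on a grid whose cells have length at least $\Gamma(\log n)^2$. In the accompanying software \cite{Seg}, $\phi$ is estimated from the data, which the theorem does not cover.

Other works relax some of these conditions. The extension to exponential families in \cite{CL17} keeps the grid and a compact parameter set. Procedures based on tests \cite{B07,BB09} need neither in the Poisson case. They use a loss on the square roots of the means, and for overdispersed data the penalty of \cite{BB09} requires a known bound on the overdispersion. The closest results come from the $\rho$-estimation theory of \cite{BBS,BB18}. For one-parameter exponential families, hence for known $\phi$, Baraud and Chen \cite{BC} and Chen \cite{Chen} allow arbitrary true distributions and obtain a Hellinger bias; see also \cite{Chen2} for selection among given change-point estimators. Applied to segmentation, Theorem~1 of \cite{Chen} gives a remainder of order $|m|\{\log(en/|m|)+L_m\}$, which is larger than that of \eqref{old} when the weights are small. No polynomial-time algorithm is provided there. When $\phi$ is unknown, the negative binomial distributions no longer form an exponential family. Hellinger bounds with an estimated dispersion were recently obtained for an autoregression model in \cite{Huang}, with $\phi$ between two known constants.

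In this paper we remove all four assumptions of \cite{CL14}. The dispersion is unknown in $(0,\infty]$ and may change from one segment to the next. The bias is the Hellinger one, all constants are absolute, and the remainder is still of order $|m|(1+L_m)$ for every collection. For the collection of all partitions we also obtain a polynomial-time estimator whose remainder depends only on the expected numbers of nonzero counts in the segments. Penalized maximum likelihood cannot achieve this, whatever its deterministic penalty (Proposition \ref{mle}), so we change the contrast. We borrow the statistic of Baraud and Birg\'e \cite{BB18} and, for the computation, a localization device of Sart \cite{Sart14,Sart21}. The main new tool is a bound on the envelope of the log-likelihood ratios over a Hellinger ball, uniform over the whole two-parameter family (Proposition \ref{envelope}).

Section \ref{framework} defines the estimators and states the results. The exponential bounds are established in Section \ref{bounds}. Section \ref{comput} deals with computation and with maximum likelihood. The theorems are proved in Section \ref{proofs}, and the remaining proofs are collected in Section \ref{app}.

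\section{Model Selection Procedure}\label{framework}

\subsection{Penalized estimator}

From now on, $s=(s_1,\dots,s_n)$ is an \emph{arbitrary} sequence of distributions on $\N$, and $\P$ and $\E$ refer to independent $Y_t\sim s_t$. We identify distributions with their mass functions and put $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. For sequences we set $h^2(s,u)=\sum_t h^2(s_t,u_t)$, which is the loss used in \cite{CL14}. Recall that $2h^2\le K$.

For $\mu>0$ and $0<\phi<\infty$, let
$$
q_{\mu,\phi}(y)=\frac{\Gamma(y+\phi)}{\Gamma(\phi)\,y!}\Big(\frac{\phi}{\phi+\mu}\Big)^{\phi}\Big(\frac{\mu}{\phi+\mu}\Big)^{y},
$$
and let $q_{\mu,\infty}$ be the Poisson distribution with mean $\mu$. We write
$$
\F=\{q_{\mu,\phi}:\ 0<\mu<\infty,\ 0<\phi\le\infty\}.
$$
The point mass at $0$ belongs to the Hellinger closure of $\F$. A partition $m$ is always a partition of $\{1,\dots,n\}$ into intervals. We denote by $|m|$ its number of segments, by $|J|$ the length of a segment $J$, and by $m\vee m'$ the coarsest common refinement of $m$ and $m'$.

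\begin{dfntn}
The model $\cS_m$ is the set of sequences $u\in\F^n$ that are constant on each segment of $m$. For $\Q\subset\F$ we put $\cS_m(\Q)=\cS_m\cap\Q^n$.
\end{dfntn}

Two sequences are compared through the statistic of \cite{BB18},
$$
T(u,v)=\sum_{t=1}^n g_{u_t,v_t}(Y_t),\qquad
g_{q,q'}=\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q}=\tanh\Big(\frac14\log\frac{q'}{q}\Big).
$$
Note that $T(v,u)=-T(u,v)$.

We optimize over a finite list built from the data. Put
$$
R=1+\max_tY_t,\qquad x_\phi(\mu)=\operatorname{arsinh}\sqrt{\mu/\phi},\qquad
\delta_\phi=\operatorname{arcosh}(e^{1/\phi}),
$$
and $\Phi=\{e^{j/\sqrt n}:j\in\mathbf Z\}$. The list $\Q$ consists of $q_{1/n,\infty}$ and of all the $q_{\mu,\phi}\in\F$ such that
\begin{equation}\label{list}
\phi\in\Phi\cap\Big[\frac1{nR},30nR\Big]\qquad\text{and}\qquad
x_\phi(\mu)=x_\phi(Y_t)+\frac in\,\delta_\phi
\end{equation}
for some $t\le n$ and some integer $i$ with $|i|\le n$.

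\begin{dfntn}\label{def}
Let $\M_n$ be a nonempty collection of partitions and let $\pen:\M_n\to\mathbf R_+$. For $m\in\M_n$ and $u\in\cS_m(\Q)$, put
\begin{equation}\label{contrast}
\gamma(m,u)=\max_{m'\in\M_n}\ \max_{v\in\cS_{m'}(\Q)}\{T(u,v)-\pen(m')\}.
\end{equation}
The \emph{penalized estimator} $\st$ is given by any minimizer $(\mh,\st)$ of $\gamma(m,u)+2\,\pen(m)$. When $\M_n$ is the collection of all partitions, the \emph{localized estimator} is defined in the same way, with $m'$ in \eqref{contrast} restricted to the refinements of $m$ (including $m$ itself).
\end{dfntn}

\subsection{Choice of the penalty function}

\subsubsection*{Main result}

\begin{thrm}\label{theo}
There are absolute constants $\beta_0\ge1$ and $C$ with the following property. Let $\M_n$ be any nonempty collection of partitions, let $(L_m)_{m\in\M_n}$ be nonnegative weights, and let $\Sigma=\sum_{m\in\M_n}e^{-L_m|m|}$. If the penalty is deterministic and
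$$
\pen(m)\ge\beta_0\,|m|\,(1+L_m)\qquad\text{for all }m\in\M_n,
$$
then, for every sequence $s$ of distributions on $\N$, the penalized estimator satisfies
$$
\E\big[h^2(s,\st)\big]\le C\inf_{m\in\M_n}\big\{h^2(s,\cS_m)+\pen(m)\big\}+C\log(1+\Sigma).
$$
\end{thrm}

The penalty $\beta|m|(1+4\sqrt{L_m})^2$ of \cite{CL14} is admissible for $\beta\ge\beta_0$. Moreover $\cS_m$ contains the models of \cite{CL14} for all values of $\phi$, so $h^2(s,\cS_m)\le K(s,\bar s_m)/2$. Up to absolute constants, we therefore recover the bound \eqref{old} with none of its assumptions. The Hellinger bias also gives robustness: if $k$ of the $s_t$ are replaced by arbitrary distributions, the bound increases by at most $Ck$, whereas \eqref{old} may become infinite.

With $\M_n$ reduced to the trivial partition, the theorem shows that an element of $\F$ can be estimated from $n$ i.i.d.\ observations with squared Hellinger risk $O(1/n)$, uniformly in $(\mu,\phi)$. This cannot be deduced from the metric entropy of $\F$, because arbitrarily small balls contain infinite packings. Indeed, for $0<\varepsilon<1$, the elements of $\F$ with $q(0)=1-\varepsilon$ are at squared distance at most $\varepsilon$ from one another. As $\phi\to0$, their remaining mass $\varepsilon$ escapes to infinity, since $q_{\mu,\phi}(y)\le\phi$ for $y\ge1$ and $\phi\le1$. Infinitely many of them are thus at mutual squared distance at least $\varepsilon/2$.

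\subsubsection*{Choice of the weights}

If $\M_n$ contains at most $e^{\kappa D}$ partitions with $D$ segments for each $D$, as for regular partitions or dyadic trees, one can take $L_m=\kappa+1$. The remainder is then of order $|m|$. For the collection of all partitions, the usual choice is $L_m=1.1+\log(n/|m|)$. A data-dependent penalty does better. For an interval $J$, let
$$
\Nh_J=\#\{t\in J:Y_t\ne0\},\qquad N_J=\E[\Nh_J],\qquad N=N_{\{1,\dots,n\}}\le n.
$$

\begin{thrm}\label{theo2}
There are absolute constants $\beta_0\ge1$ and $C$ with the following property. Let $\M_n$ be the collection of all partitions, let $\beta\ge\beta_0$, and let
\begin{equation}\label{pen2}
\pen(m)=\beta\sum_{J\in m}\log(e+\Nh_J).
\end{equation}
For every sequence $s$ of distributions on $\N$, the localized estimator satisfies
$$
\E\big[h^2(s,\st)\big]\le C\inf_{m\in\M_n}\Big\{h^2(s,\cS_m)+\beta\sum_{J\in m}\log(e+N_J)\Big\}.
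$$
It can be computed in a number of operations that is polynomial in $n$ and $\log R$.
\end{thrm}

The concavity of the logarithm gives a simpler bound.

\begin{crllr}\label{cor}
For $\beta=\beta_0$ and an absolute constant $C'$,
$$
\E\big[h^2(s,\st)\big]\le C'\inf_{m}\Big\{h^2(s,\cS_m)+|m|\log\Big(e+\frac{N}{|m|}\Big)\Big\}.
$$
\end{crllr}

This remainder does not involve $n$. When the number of nonzero counts is of the order of $|m|$, it is of order $|m|$, in place of $|m|\log(en/|m|)$. The next proposition, proved in Appendix \ref{a-lower}, shows that it cannot be improved, even for Poisson data. See \cite{GHZ} for the Gaussian counterpart with $n$ in place of $N$.

\begin{prpstn}\label{lower}
Let $4\le D\le N_0\le n$ be integers. Let $\mathcal C$ be the set of sequences of Poisson distributions, zero means allowed, that have at most $D$ constant segments and satisfy $N\le N_0$. There is an absolute constant $c>0$ such that every estimator $\hat s$ satisfies
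$$
\sup_{s\in\mathcal C}\E\big[h^2(s,\hat s)\big]\ge c\,D\log(e+N_0/D).
$$
\end{prpstn}

\section{Exponential bounds}\label{bounds}

Both theorems reduce to a control of the fluctuations of $T$ on a single interval $J$. For $q,q'\in\F$, put
$$
H_J(q)=\sum_{t\in J}h^2(s_t,q),\qquad
\nu_J(q,q')=\sum_{t\in J}\big(g_{q,q'}(Y_t)-\E[g_{q,q'}(Y_t)]\big),
$$
and define
$$
Z_J=\sup_{q,q'\in\F}\Big\{\nu_J(q,q')-\frac18\big(H_J(q)+H_J(q')\big)\Big\}.
$$
The sample space is countable, so all suprema are measurable. The variable $Z_J$ plays the part of the chi-square statistic of \cite{CL14}. We show that it has an exponential moment bounded independently of $J$ and $s$. A Vapnik--Chervonenkis (VC) bound alone would lose a factor $\log|J|$. It is known that such factors disappear when local envelopes are small \cite{GK}, and the work lies in proving that this is so for $\F$.

\subsection{Control of the likelihood ratios}

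Every $q\in\F$ is positive on $\N$ and satisfies the classical Katz recursion
\begin{equation}\label{katz}
\frac{q(y+1)}{q(y)}=\frac{a+by}{y+1},\qquad a>0,\quad 0\le b<1,
\end{equation}
with $(a,b)=\big(\frac{\phi\mu}{\phi+\mu},\frac{\mu}{\phi+\mu}\big)$ for finite $\phi$, and $(a,b)=(\mu,0)$ for $\phi=\infty$. The ratio is at least $1$ exactly when $y\le(a-1)/(1-b)$, so $q$ is unimodal. If $\bar q\in\F$ has coefficients $(\bar a,\bar b)$ and $\ell=\log(q/\bar q)$, then
\begin{equation}\label{incr}
\ell(y+1)-\ell(y)=\log\frac{a+by}{\bar a+\bar by}
\end{equation}
is monotone in $y$. Hence $\ell$ is convex or concave on $\N$.

In this subsection we fix $\bar q\in\F$ and a median $y_0\in\N$ of $\bar q$. We write $\|f\|^2=\sum_y f(y)^2\bar q(y)$, and we let $f^*(y)$ be the maximum of $|f|$ over the integers between $y_0$ and $y$, endpoints included.

\begin{lmm}\label{maximal}
If $f:\N\to\mathbf R$ is convex or concave, then $\|1\wedge f^*\|^2\le48\,\|1\wedge|f|\|^2$.
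\end{lmm}

\begin{proof}
We may assume that $f$ is convex. We first show that, for every $z\in\N$,
\begin{equation}\label{level}
\bar q\big(|f|\ge|f(z)|/2\big)\ge\tfrac13\min\big\{\bar q([0,z]),\ \bar q([z,\infty))\big\}.
\end{equation}
If $f(z)\ge0$, then $f\ge f(z)$ on one of these two intervals by convexity, and \eqref{level} follows.

Suppose that $f(z)=-\eta<0$. By unimodality, on one of the two intervals, say $I$, the function $\bar q$ does not increase as one moves away from $z$. Let $f_j$ be the value of $f$ at the point of $I$ at distance $j$ from $z$. If $f_j\le-\eta/2$ throughout $I$, we are done. Otherwise let $k\ge1$ be the first index with $f_k>-\eta/2$. Convexity gives $f_j\ge-\eta+j\eta/(2k)$ for $j\ge k$, so $f_j\ge\eta/2$ for $j\ge3k$. Thus $|f_j|<\eta/2$ is possible only for $k\le j<3k$. These points have at most twice the total mass of the points $0\le j<k$, on which $|f_j|\ge\eta/2$. Therefore $|f|\ge\eta/2$ on at least one third of the mass of $I$, which proves \eqref{level}.

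Now let $\eta>0$. If the set $\{y\ge y_0:f^*(y)\ge\eta\}$ is not empty, it equals $[z,\infty)\cap\N$ for some $z\ge y_0$ with $|f(z)|\ge\eta$. Since $\bar q([0,z])\ge1/2$, inequality \eqref{level} bounds its mass by $6\,\bar q(|f|\ge\eta/2)$. The same holds to the left of $y_0$, so
$$
\bar q(f^*\ge\eta)\le12\,\bar q(2|f|\ge\eta).
$$
Integrating against $2\eta\,d\eta$ on $(0,1)$ gives $\|1\wedge f^*\|^2\le12\|1\wedge2|f|\|^2\le48\|1\wedge|f|\|^2$.
\end{proof}

\begin{prpstn}\label{envelope}
For $r>0$, the function
$$
F(y)=\sup\Big\{1\wedge\Big|\log\frac{q(y)}{\bar q(y)}\Big|:\ q\in\F,\ h(q,\bar q)\le r\Big\}
$$
satisfies $\|F\|\le1620\,r$.
\end{prpstn}

\begin{proof}
The functions $\log(q/\bar q)$ do not lie in a finite-dimensional linear space, but by \eqref{incr} the exponentials of their increments do. To use this, let $I_y=\{j\in\N:y\wedge y_0\le j<y\vee y_0\}$ and define a seminorm on $\mathbf R^3$ by
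$$
P_y(w)=|w_0|+\sum_{j\in I_y}\frac{|w_1+w_2j|}{\bar a+\bar bj}.
$$
For $q\in\F$, put $\ell=\log(q/\bar q)$, $d_j=\ell(j+1)-\ell(j)$ and $w(q)=(\ell(y_0),a-\bar a,b-\bar b)$. By \eqref{incr},
$$
P_y(w(q))=|\ell(y_0)|+\sum_{j\in I_y}|e^{d_j}-1|.
$$
We claim that
\begin{equation}\label{sandwich}
\tfrac12\big(1\wedge|\ell(y)|\big)\le1\wedge P_y(w(q))\le9\big(1\wedge\ell^*(y)\big).
\end{equation}
The first inequality is obvious if $P_y(w(q))\ge1/2$. Otherwise $|d_j|\le2|e^{d_j}-1|$ for $j\in I_y$, and so $|\ell(y)|\le2P_y(w(q))$. The second inequality is obvious if $\ell^*(y)\ge1/2$. Otherwise $|d_j|\le1$ for $j\in I_y$, so that $|e^{d_j}-1|\le2|d_j|$. Since $\ell$ has at most two monotone pieces, $\sum_{j\in I_y}|d_j|\le4\ell^*(y)$, and \eqref{sandwich} follows.

We have $1\wedge|\ell|\le3|e^{\ell/2}-1|$ and $\|e^{\ell/2}-1\|^2=2h^2(q,\bar q)$. Lemma \ref{maximal} then gives $\|1\wedge\ell^*\|^2\le864\,h^2(q,\bar q)$. With \eqref{sandwich}, this yields
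\begin{equation}\label{one}
\big\|1\wedge P_\cdot(w(q))\big\|\le270\,h(q,\bar q).
\end{equation}

We finish with Auerbach's maximal determinant argument, also known as the construction of a barycentric spanner \cite{AK}. Let $\mathcal B$ be a nonempty finite subset of $\{q\in\F:h(q,\bar q)\le r\}$. The vectors $w(q)$, $q\in\mathcal B$, span a space of dimension $d\le3$. Choose $q_1,\dots,q_d\in\mathcal B$ so as to maximize the absolute determinant of $w(q_1),\dots,w(q_d)$ in that space. By Cramer's rule, every $w(q)$ with $q\in\mathcal B$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $P_y(w(q))\le\sum_iP_y(w(q_i))$ for all $y$, and \eqref{sandwich} gives
$$
\max_{q\in\mathcal B}\ 1\wedge\Big|\log\frac{q(y)}{\bar q(y)}\Big|\le2\sum_{i=1}^d1\wedge P_y(w(q_i)).
$$
By \eqref{one}, the right-hand side has norm at most $1620\,r$. Since $\N$ is countable, $F$ is the increasing pointwise limit of a sequence of such finite maxima, and we conclude by monotone convergence.
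\end{proof}

\subsection{Exponential bound for $Z_J$}

\begin{lmm}\label{vc}
The subgraphs of the functions $g_{q,q'}$, $q,q'\in\F$, shatter no set of five points.
\end{lmm}

\begin{proof}
Five shattered points have distinct abscissae $y_1<\dots<y_5$. Let the subgraphs of $g_{q_1,q_2}$ and $g_{q_3,q_4}$ pick out the points of odd index and those of even index respectively. Since $\tanh$ is increasing, the function $f=\log\frac{q_2q_3}{q_1q_4}$ has the strict signs $+,-,+,-,+$ at $y_1,\dots,y_5$. Its increments therefore have the strict signs $-,+,-,+$ at four increasing integers. By \eqref{katz}, however, $f(j+1)-f(j)$ has the sign of
$$
(a_2+b_2j)(a_3+b_3j)-(a_1+b_1j)(a_4+b_4j).
$$
This polynomial in $j$ has degree at most two, so it cannot change sign three times.
\end{proof}

We use the following consequence of the uniform entropy bound for VC-subgraph classes and of Dudley's inequality \cite[Theorem 2.6.7 and Corollary 2.2.8]{VW}. There is an absolute constant $A$ such that, if the subgraphs of a class $\mathcal G$ shatter no five points and $|g|\le F$ for all $g\in\mathcal G$, then for any fixed points $y_t$ and independent Rademacher signs $\epsilon_t$,
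\begin{equation}\label{dudley}
\E_\epsilon\Big[\sup_{g\in\mathcal G}\Big|\sum_t\epsilon_tg(y_t)\Big|\Big]\le A\Big(\sum_tF(y_t)^2\Big)^{1/2}.
\end{equation}
We also note that $p\le2q+2(\sqrt p-\sqrt q)^2$, so that for any two distributions and any function $f$ with $0\le f\le1$,
\begin{equation}\label{transfer}
\sum_yf(y)p(y)\le2\sum_yf(y)q(y)+4h^2(p,q).
\end{equation}

\begin{prpstn}\label{laplace}
There are absolute constants $\lambda\in(0,1/2]$ and $c_1>0$ such that $\E[e^{\lambda Z_J}]\le e^{c_1}$ for every $s$ and every interval $J$.
\end{prpstn}

\begin{proof}
For an integer $k\ge1$, let $\F_k=\{q\in\F:H_J(q)\le k\}$. Suppose that this set is not empty, fix $\bar q\in\F_k$, and put $W_k=\sup_{q,q'\in\F_k}\nu_J(q,q')$. By the triangle inequality, $h^2(q,\bar q)\le4k/|J|$ for all $q\in\F_k$. Let $F$ be the function of Proposition \ref{envelope} with $r^2=4k/|J|$. Since $|\tanh z|\le1\wedge|z|$, we have $|g_{q,q'}|\le F$ for $q,q'\in\F_k$. By \eqref{transfer}, the variable $V=\sum_{t\in J}F(Y_t)^2$ satisfies
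$$
\E[V]\le2|J|\,\|F\|^2+4k\le c_0k,\qquad c_0=8\cdot1620^2+4.
$$

Let $W'_k=\sup_{q,q'\in\F_k}|\sum_{t\in J}\epsilon_tg_{q,q'}(Y_t)|$. The symmetrization inequality for independent variables \cite[Lemma 6.3]{LT} gives $\E[e^{\lambda W_k}]\le\E[e^{2\lambda W'_k}]$. Given the observations, $W'_k$ has mean at most $A\sqrt V$ by Lemma \ref{vc} and \eqref{dudley}, and changing $\epsilon_t$ changes it by at most $2F(Y_t)$. The bounded differences inequality in its Laplace transform form \cite[proof of Theorem 6.2]{BLM} therefore gives
$$
\E_\epsilon\big[e^{2\lambda W'_k}\big]\le\exp\big(2\lambda A\sqrt V+2\lambda^2V\big)\le\exp\big(A^2/2+4\lambda^2V\big).
$$
Take $\lambda=1/(128c_0)$. Using independence, the bound $F\le1$, and $e^z\le1+2z$ on $[0,1]$, we get
$$
\E[e^{\lambda W_k}]\le\exp\big(A^2/2+8\lambda^2c_0k\big)=\exp\big(A^2/2+\lambda k/16\big).
$$

Every pair $(q,q')$ satisfies $k-1\le H_J(q)+H_J(q')<k$ for some $k\ge1$, and then $q,q'\in\F_k$. Hence $Z_J\le\sup_k\{W_k-(k-1)/8\}$, where $k$ runs over the indices with $\F_k\neq\emptyset$. It follows that
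$$
\E[e^{\lambda Z_J}]\le e^{A^2/2+\lambda/8}\sum_{k\ge1}e^{-\lambda k/16},
$$
and the right-hand side is an absolute constant.
\end{proof}

\section{Computation and comparison with maximum likelihood}\label{comput}

\subsection{Dynamic programming}\label{dp}

As in \cite{Sart14}, restricting $m'$ to the refinements of $m$ makes the criterion additive over segments. Put $\omega(I)=\beta\log(e+\Nh_I)$. For intervals $I,J$ and for $q\in\Q$, let
$$
G_0(I,q)=\max_{q'\in\Q}\sum_{t\in I}g_{q,q'}(Y_t)-\omega(I),\qquad
G(J,q)=\max_{m_J}\sum_{I\in m_J}G_0(I,q),
$$
where $m_J$ runs over the partitions of $J$ into intervals. If $u$ takes the value $u_J$ on $J\in m$, the localized criterion equals
$$
\sum_{J\in m}\{G(J,u_J)+2\omega(J)\}.
$$
It is minimized in three steps.
\begin{enumerate}
\item Cumulative sums give all the $G_0(I,q)$ in $O(n^2|\Q|^2)$ operations.
\item With $G(\emptyset,q)=0$, the recursion
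$$
G([i,j],q)=\max_{i\le l\le j}\big\{G([i,l-1],q)+G_0([l,j],q)\big\}
$$
gives all the $G(J,q)$ in $O(n^3|\Q|)$ operations.
\item The same recursion on the last segment, with a minimum and with the segment cost $\min_qG(J,q)+2\omega(J)$, gives $(\mh,\st)$ in $O(n^2|\Q|)$ operations.
\end{enumerate}
Here an operation is an arithmetic operation, a comparison, or an evaluation of an elementary function or of $\log\Gamma$. By \eqref{list}, $|\Q|=O(n^{5/2}\log(2nR))$. The total is thus $O(n^7\log^2(2nR))$, which proves the last assertion of Theorem \ref{theo2}.

These guarantees are theoretical. The exponent is too large for genome-scale data, the value of $\beta_0$ given by the proofs is much larger than the thresholds of \cite{CL14}, and we report no numerical study. Inequality \eqref{basic} below holds for any nonempty finite list in $\F$, so shorter lists can be used at the price of a comparison restricted to their elements.

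\subsection{Failure of penalized maximum likelihood}

The natural extension of \cite{CL14} would maximize the likelihood over the dispersion as well. The next result, proved in Appendix \ref{a-mle}, shows that this fails in a correctly specified model with no change-point.

\begin{prpstn}\label{mle}
Fix $n\ge2$ and any deterministic real-valued penalty on the collection of all partitions. Let $\hat s$ maximize $\sum_t\log u_t(Y_t)-\pen(m)$ over $m$ and $u\in\cS_m$ whenever the maximum is attained. If $s_t=q_{\mu,1}$ for all $t$, then
$$
\lim_{\mu\to\infty}\E\big[h^2(s,\hat s)\big]=n.
$$
The same holds if all segments are required to share one dispersion $\phi\in(0,\infty]$.
\end{prpstn}

The value $n$ is the largest possible loss. For the same sequences, Corollary \ref{cor} gives a risk of at most $C'\log(e+n)$.

\section{Proof of Theorems \ref{theo} and \ref{theo2}}\label{proofs}

We need two more propositions, which are proved in Section \ref{app}. The first one is the basic property of the statistic $T$. It is due to Baraud and Birg\'e \cite{BB18}, with other constants.

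\begin{prpstn}\label{mean}
For every distribution $p$ on $\N$ and all $q,q'\in\F$,
$$
\sum_yg_{q,q'}(y)p(y)\le\tfrac52h^2(p,q)-\tfrac14h^2(p,q').
$$
\end{prpstn}

The second one shows that the finite list approximates $s$ almost as well as the whole family.

\begin{prpstn}\label{approx}
For every interval $J$ and every $q^0\in\F$,
$$
\E\Big[\min_{q\in\Q}H_J(q)\Big]\le148\,H_J(q^0)+612.
$$
\end{prpstn}

\subsubsection*{A common inequality}

The penalty \eqref{pen2} is subadditive:
\begin{equation}\label{subadd}
\pen(m\vee m')\le\pen(m)+\pen(m').
\end{equation}
Indeed, each segment of $m\vee m'$ is contained in a segment of $m$ or of $m'$ that has the same last point, and distinct segments of $m\vee m'$ have distinct last points.

For fixed $u,v\in\F^n$, put
$$
\Delta(u,v)=T(u,v)-\E[T(u,v)]-\tfrac18\big(h^2(s,u)+h^2(s,v)\big),
$$
and let
$$
X=\max_{m,m'\in\M_n}\ \sup_{u\in\cS_m,\,v\in\cS_{m'}}\{\Delta(u,v)-\pen(m)-\pen(m')\}.
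$$
By Proposition \ref{mean}, simultaneously for all $m,m'\in\M_n$, $u\in\cS_m$ and $v\in\cS_{m'}$,
\begin{equation}\label{Tbound}
T(u,v)\le3h^2(s,u)-\tfrac18h^2(s,v)+\pen(m)+\pen(m')+X.
\end{equation}
Let $m\in\M_n$ and $u\in\cS_m(\Q)$. For both estimators, \eqref{Tbound} and the definition of $(\mh,\st)$ give
$$
\gamma(\mh,\st)+2\pen(\mh)\le\gamma(m,u)+2\pen(m)\le3h^2(s,u)+3\pen(m)+X.
$$
We also have
$$
\gamma(\mh,\st)\ge T(\st,u)-\pen(m)-\pen(\mh).
$$
To see this, take $v=u$ in \eqref{contrast}, with $m'=m$ for the penalized estimator, and with $m'=m\vee\mh$ and \eqref{subadd} for the localized one. Applying \eqref{Tbound} to $T(u,\st)=-T(\st,u)$, we deduce
$$
\gamma(\mh,\st)+2\pen(\mh)\ge\tfrac18h^2(s,\st)-3h^2(s,u)-2\pen(m)-X.
$$
The upper and lower bounds together yield
\begin{equation}\label{basic}
h^2(s,\st)\le48\min_{u\in\cS_m(\Q)}h^2(s,u)+40\,\pen(m)+16X.
\end{equation}
The minimum equals $\sum_{J\in m}\min_{q\in\Q}H_J(q)$, and $|m|\le\pen(m)$ in both theorems. By Proposition \ref{approx}, there is thus an absolute constant $C_1$ such that, for every $m\in\M_n$,
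\begin{equation}\label{basic2}
\E[h^2(s,\st)]\le C_1\big\{h^2(s,\cS_m)+\E[\pen(m)]\big\}+16\,\E[X].
\end{equation}
It remains to bound $\E[X]$.

\subsubsection*{Proof of Theorem \ref{theo}}

If $u\in\cS_m$ and $v\in\cS_{m'}$, then $\Delta(u,v)\le\sum_{J\in m\vee m'}Z_J$. This sum has at most $|m|+|m'|$ terms, and they are independent. Choose $\beta_0\ge\max(c_1,1)/\lambda$. Proposition \ref{laplace} gives
$$
\E[e^{\lambda X}]\le\Big(\sum_{m\in\M_n}e^{c_1|m|-\lambda\,\pen(m)}\Big)^2\le\Sigma^2.
$$
By Jensen's inequality, $\E[X]\le(2/\lambda)\log\Sigma$, and the theorem follows from \eqref{basic2}. \qed

\subsubsection*{Proof of Theorem \ref{theo2}}

Jensen's inequality gives $\E[\pen(m)]\le\beta\sum_{J\in m}\log(e+N_J)$. By \eqref{basic2}, it suffices to prove that $\E[X]\le0$. Note first that, by \eqref{subadd},
$$
X\le\max_m\ \sup_{u,v\in\cS_m}\{\Delta(u,v)-\pen(m)\}.
$$

Divide $\{1,\dots,n\}$ into deterministic blocks from left to right, closing a block $B$ as soon as $N_B\ge1$. Every block satisfies $N_B<2$, and every block except possibly the last satisfies $N_B\ge1$. An interval $I$ made of $k(I)$ consecutive blocks therefore satisfies $1+N_I\ge k(I)$. For such an interval $I$ and for a block $B$, put
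$$
U_I=Z_I-\frac\beta2\log(e+\Nh_I),\qquad U'_B=2\Nh_B+4-\frac\beta2.
$$

Fix $m$ and $u,v\in\cS_m$. Call a block \emph{cut} if it is not contained in a segment of $m$. There are at most $|m|-1$ cut blocks. For $J\in m$, let $J^\circ$ be the union of the blocks contained in $J$. The cut blocks and the nonempty intervals $J^\circ$ form a partition of $\{1,\dots,n\}$. Since $|g(y)-g(0)|\le2\cdot\mathbf 1_{y\ne0}$ for each $g=g_{u_t,v_t}$, a cut block $B$ contributes at most $2\Nh_B+2N_B\le2\Nh_B+4$ to $\Delta(u,v)$. Charging half of the penalty to the $J^\circ$ and half to the cut blocks, we obtain
\begin{equation}\label{config}
\Delta(u,v)-\pen(m)\le\sum_{J\in m:\,J^\circ\ne\emptyset}U_{J^\circ}+\sum_{B\text{ cut}}U'_B.
\end{equation}

We now bound the exponential moments of these terms; $C_2$ and $C_3$ denote absolute constants. Chernoff's bound $\P(\Nh_I\le N_I/2)\le e^{-N_I/8}$ gives
$$
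\E\big[(e+\Nh_I)^{-4}\big]\le(1+N_I/2)^{-4}+e^{-N_I/8}\le C_2\,k(I)^{-4}.
$$
If $\lambda\beta\ge8$, then $(e+\Nh_I)^{-\lambda\beta/2}\le e^{4-\lambda\beta/2}(e+\Nh_I)^{-4}$. The Cauchy--Schwarz inequality and Proposition \ref{laplace} then yield
$$
\E\big[e^{\lambda U_I/2}\big]\le e^{c_1/2}\,\E\big[(e+\Nh_I)^{-\lambda\beta/2}\big]^{1/2}\le C_3\,e^{-\lambda\beta/4}\,k(I)^{-2}.
$$
Since $N_B<2$, we also have
$$
\E\big[e^{\lambda U'_B/2}\big]\le\exp\big\{2(e^\lambda-1)+2\lambda-\lambda\beta/4\big\}.
$$
Choose the absolute constant $\beta_0$ so large that, for $\beta\ge\beta_0$, these two moments are at most $k(I)^{-2}/8$ and $1/8$ respectively.

The right-hand side of \eqref{config} is a sum of independent variables. It is determined by a division of the sequence of blocks into runs of $k_1,\dots,k_d$ blocks, and by at most two choices per run, namely $U$ or $U'$. Summing over these possibilities gives
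$$
\E\big[e^{\lambda X/2}\big]\le\sum_{d\ge1}\Big(\sum_{k\ge1}\frac{2}{8k^2}\Big)^d=\sum_{d\ge1}\Big(\frac{\pi^2}{24}\Big)^d<1.
$$
By Jensen's inequality, $\E[X]\le0$. The statement on computation was proved in Section \ref{dp}. \qed

\section{Appendices}\label{app}

\subsection{Proof of Proposition \ref{mean}}

Put $g=g_{q,q'}$, $w=(\sqrt q+\sqrt{q'})/2$ and $\xi=\sqrt p-w$, so that $pg=w^2g+2w\xi g+\xi^2g$. We sum these three terms over $y$. The first gives $\frac14\sum(q'-q)=0$. The second gives
$$
\sum(\sqrt p-w)(\sqrt{q'}-\sqrt q)=\sum\sqrt{pq'}-\sum\sqrt{pq}=h^2(p,q)-h^2(p,q').
$$
Since $|g|\le1$, the third is at most
$$
\sum\xi^2\le\tfrac12\big(h(p,q)+h(p,q')\big)^2\le\tfrac32h^2(p,q)+\tfrac34h^2(p,q').
$$
Adding the three contributions proves the proposition. \qed

\subsection{Proof of Proposition \ref{approx}}

\subsubsection*{Rounding the dispersion}

The distribution $q_{\mu,\phi}$ is Poisson with random mean $\mu G$, where $G$ is Gamma with shape and rate $\phi$. The Fisher information of this Gamma family is
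$$
\sum_{k\ge0}(\phi+k)^{-2}-\phi^{-1}\le\phi^{-2}.
$$
Integrating the derivative of the root density with respect to $\phi$, and using that Markov kernels contract $h$, we get
$$
h(q_{\mu,\phi},q_{\mu,\phi'})\le|\log(\phi/\phi')|/\sqrt8.
$$
Two Poisson distributions with means $\mu,\mu'$ satisfy $h^2\le\frac12(\sqrt\mu-\sqrt{\mu'})^2$. By convexity of $h^2$,
$$
h^2(q_{\mu,\phi},q_{\mu,\infty})\le\frac\mu2\,\E\big[(\sqrt G-1)^2\big]\le\frac\mu2\,\E\big[(G-1)^2\big]=\frac{\mu}{2\phi}.
$$
Write $q^0=q_{\mu,\phi_0}$. Let $\phi$ be the largest element of $\Phi$ not exceeding $\min(\phi_0,n\mu)$, and put $q=q_{\mu,\phi}$. This distribution is deterministic. The bounds above give $h(q^0,q)\le\sqrt{2/n}+1/\sqrt{8n}\le2/\sqrt n$, so that
\begin{equation}\label{H}
H:=H_J(q)\le2H_J(q^0)+8.
\end{equation}

\subsubsection*{Approximation of $q$ in the list}

Since $\phi/(\phi+\mu)=\cosh^{-2}x_\phi(\mu)$, the negative binomial series gives
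\begin{equation}\label{affinity}
\sum_y\sqrt{q_{\mu,\phi}(y)\,q_{\mu',\phi}(y)}=\big\{\cosh\big(x_\phi(\mu)-x_\phi(\mu')\big)\big\}^{-\phi}.
\end{equation}
Let $\mathcal A=\{y\in\N:|x_\phi(y)-x_\phi(\mu)|\le\delta_\phi\}$. The function $\mu'\mapsto q_{\mu',\phi}(y)$ increases for $\mu'<y$ and decreases for $\mu'>y$. Define $\mu_+$ by $x_\phi(\mu_+)=x_\phi(\mu)+\delta_\phi$. For $y>\mu_+$ we have $q(y)\le q_{\mu_+,\phi}(y)$, so \eqref{affinity} gives $q((\mu_+,\infty))\le e^{-1}$. The same argument applies to the set where $x_\phi(y)<x_\phi(\mu)-\delta_\phi$, if it is not empty. Hence
$$
q(\mathcal A)\ge1-2/e>1/4.
$$

Let $\Omega$ be the event that $Y_t\in\mathcal A$ for some $t\in J$, and let $\zeta=q([R,\infty))$. We claim that
\begin{equation}\label{near}
\min_{q'\in\Q}h^2(q,q')\le\frac2n+\zeta+\mathbf 1_{\Omega^c}.
\end{equation}
This is obvious outside $\Omega$. On $\Omega$, choose an observation $y\in\mathcal A$ and consider two cases.

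Suppose first that $\phi<1/(nR)$. By \eqref{katz}, $q(1)\le\phi$ and $q$ is nonincreasing. Thus $1-q(0)\le\phi R+\zeta\le1/n+\zeta$, and
$$
h^2(q,q_{1/n,\infty})\le1-q(0)e^{-1/n}\le2/n+\zeta.
$$

Suppose next that $\phi\ge1/(nR)$. We check that $\phi\le30nR$. This is clear if $\phi<1$. If $\phi\ge1$, then
$$
\sqrt\mu\le\sqrt\phi\,\sinh\big(x_\phi(y)+\delta_\phi\big)
=e^{1/\phi}\sqrt y+\sqrt{1+y/\phi}\,\sqrt{\phi(e^{2/\phi}-1)}\le2e\sqrt{1+y},
$$
so $\phi\le n\mu\le4e^2nR\le30nR$. Hence $\phi$ is one of the dispersions in \eqref{list}. The integer $i=\lceil n(x_\phi(\mu)-x_\phi(y))/\delta_\phi\rceil$ lies in $[-n,n]$. It gives an element $q_{\mu',\phi}\in\Q$ with $0\le x_\phi(\mu')-x_\phi(\mu)\le\delta_\phi/n$. By \eqref{affinity} and the convexity of $\log\cosh$,
$$
h^2(q,q_{\mu',\phi})\le\phi\log\cosh(\delta_\phi/n)\le\frac\phi n\log\cosh\delta_\phi=\frac1n.
$$
This proves \eqref{near}.

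\subsubsection*{Taking expectations}

For a fixed set $B\subset\N$, inequality \eqref{transfer} gives $\sum_{t\in J}s_t(B)\ge|J|q(B)/2-2H$. By independence,
\begin{equation}\label{miss}
\P(Y_t\notin B\text{ for all }t\in J)\le1\wedge e^{2H-|J|q(B)/2}.
\end{equation}
Take $B=\mathcal A$. If $|J|\le32H$, then $|J|\,\P(\Omega^c)\le32H$. Otherwise $|J|\,\P(\Omega^c)\le|J|e^{-|J|/16}\le6$.

For $0<z<1$, let $y_z$ be the largest integer with $q([y_z,\infty))>z$. If $\zeta>z$, then $R\le y_z$, so no observation lies in $[y_z,\infty)$. By \eqref{miss}, $\P(\zeta>z)\le1\wedge e^{2H-|J|z/2}$. Integrating in $z$ gives $|J|\,\E[\zeta]\le4H+2$.

Combining these bounds with \eqref{near}, we get $|J|\,\E[\min_{q'\in\Q}h^2(q,q')]\le36H+10$. Since $H_J(q')\le2H+2|J|h^2(q,q')$, it follows that
$$
\E\Big[\min_{q'\in\Q}H_J(q')\Big]\le74H+20,
$$
and we conclude with \eqref{H}. \qed

\subsection{Proof of Proposition \ref{lower}}\label{a-lower}

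We use the standard reduction to independent multiple testing problems. Put
$$
k=\lfloor(D-2)/2\rfloor,\quad L=\lfloor N_0/k\rfloor,\quad M=\max(2,\lfloor\sqrt L\rfloor),\quad l=\lfloor L/M\rfloor,\quad \varepsilon=\sqrt{\frac{\log M}{2l}}.
$$
Then $k\ge D/5$, $L\ge\max(2,N_0/D)$, $l\ge1$ and $\varepsilon\le1$. Divide the first $kL$ positions into $k$ consecutive groups of length $L$, and mark $M$ disjoint intervals of length $l$ in each group. Independently in each group, draw one marked interval uniformly at random. Let the mean be $1+\varepsilon$ on the drawn intervals, $1$ on the rest of the groups, and $0$ beyond position $kL$. The resulting sequence has at most $2k+2\le D$ segments and satisfies $N\le kL\le N_0$, so it belongs to $\mathcal C$.

Fix a group and let $\iota$ be the index drawn in it. Let $\hat\iota$ be an index whose sequence is closest to $\hat s$ on the group. On the group, two different indices give sequences at squared distance
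$$
2l\Big(1-e^{-(\sqrt{1+\varepsilon}-1)^2/2}\Big)\ge\frac{2l\varepsilon^2}{15}=\frac{\log M}{15}.
$$
So the loss on the group is at least $(\log M)/60$ when $\hat\iota\ne\iota$.

Condition on the observations outside the group; they are independent of $\iota$ and of the observations inside. Let $P_j$ be the law of the latter given $\iota=j$, and let $P_0$ be their law when all means equal $1$. Then $\int(dP_j/dP_0)^2dP_0=e^{l\varepsilon^2}=\sqrt M$. Two applications of the Cauchy--Schwarz inequality give
$$
\frac1M\sum_{j=1}^MP_j(\hat\iota=j)\le\frac{M^{1/4}}{M}\sum_{j=1}^M\sqrt{P_0(\hat\iota=j)}\le M^{-1/4}\le2^{-1/4}.
$$
Summing over the groups, the average risk is at least $(1-2^{-1/4})\,k(\log M)/60$. The result follows, since $k\ge D/5$ and $\log M$ is at least an absolute multiple of $\log(e+L)$. \qed

\subsection{Proof of Proposition \ref{mle}}\label{a-mle}

As $\mu\to\infty$, the vector $(Y_1,\dots,Y_n)/\mu$ converges in distribution to independent standard exponential variables. In particular, we may work on the event that all $Y_t\ge1$.

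For $y\ge1$, put $p^*(y)=e^{-y}y^y/y!$, which is of order $y^{-1/2}$. Every $q\in\F$ is a mixture of Poisson distributions, so $q(y)\le p^*(y)$, with equality only for $q=q_{y,\infty}$. On the partition into singletons, the likelihood therefore has maximum $\prod_tp^*(Y_t)$. This maximum is attained only at $u_t=q_{Y_t,\infty}$, a sequence with the common dispersion $\phi=\infty$.

In any other partition, some segment contains two consecutive points $t$ and $t+1$. By unimodality, every $q\in\F$ satisfies
$$
\min\{q(Y_t),q(Y_{t+1})\}\le\frac1{1+|Y_t-Y_{t+1}|}.
$$
The likelihood on such a partition, divided by $\prod_tp^*(Y_t)$, is thus at most
$$
\max_{t<n}\frac{1}{(1+|Y_t-Y_{t+1}|)\min\{p^*(Y_t),p^*(Y_{t+1})\}}=O_{\P}(\mu^{-1/2}).
$$
The penalty takes finitely many fixed values. Hence, with probability tending to one, $\hat s_t=q_{Y_t,\infty}$ for all $t$.

Finally, let $B_t=\{y\in\N:|y-Y_t|\le\mu^{3/4}\}$. Since $q_{\mu,1}\le1/\mu$, we have $q_{\mu,1}(B_t)\to0$. By Chebyshev's inequality, $q_{Y_t,\infty}(B_t^c)\le Y_t\,\mu^{-3/2}$, which tends to $0$ in probability. Therefore
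$$
1-h^2(q_{\mu,1},q_{Y_t,\infty})\le\sqrt{q_{\mu,1}(B_t)}+\sqrt{q_{Y_t,\infty}(B_t^c)}\longrightarrow0
$$
in probability, and the result follows by bounded convergence. \qed

\end{document}
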